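# THE CONCAVE STRUCTURE OF SEPARABLE QUASI-CONCAVE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## I. INTRODUCTION

The question studied here is when a function built from independent parts,

$$f(x_1,\dots,x_m,y)=W\big(u_1(x_1),\dots,u_m(x_m),y\big),\tag{1.1}$$

is quasi-concave. Each $x_i$ is a vector, and no variable enters more than one part. The $u_i$ may be outputs of intermediate processes, sub-utilities of a consumer, or utilities of the members of a society.

Arrow and Enthoven [3] showed that much of the theory of constrained maxima needs only quasi-concavity, and so admits increasing returns. They also found that quasi-concavity is easily lost when processes are combined. In a quasi-concave sum of smooth monotonic functions of single variables, at most one term can show increasing returns. Yaari [18], Debreu and Koopmans [7], and Crouzeix and Lindberg [5] developed this observation into a complete theory of quasi-concave sums. Monteiro [15] and Ararat, Bilir and Mastrogiacomo [2] treated infinite-dimensional cases. In all this work $W$ is additive.

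For general $W$ there is a familiar sufficient condition. If the $u_i$ are concave, and $W$ is quasi-concave and non-decreasing in them, then $f$ is quasi-concave. If $W$ is also concave, so is $f$. This *composition rule* is the basis of disciplined convex and quasi-convex programming [10], [1].

The rule is not necessary as it stands, since $u_i$ can be distorted by an increasing transformation which $W$ undoes. Nor can every quasi-concave function be made concave by such a transformation. For example,

$$g(\xi_1,\xi_2)=\frac{\xi_1+\xi_2}{3-\xi_1},\qquad 0\le \xi_1,\xi_2\le 1,\tag{1.2}$$

is analytic, strictly increasing and quasi-concave. Its contours are non-parallel straight lines, so, as Fenchel [8] observed for functions of this type, no strictly increasing transform of it is concave.

We shall prove that, apart from the choice of units, the composition rule is nevertheless necessary. All the given functions are assumed continuous, and no derivatives are used.

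1. Let $m\ge2$, let the $u_i$ be non-constant, and let $W$ be strictly increasing in each of them. Then $f$ is quasi-concave if and only if each $u_i$ can be made concave and $W$ is quasi-concave in the *least concave* units of the $u_i$. These units depend on $u_i$ alone (Theorem 1).
2. A version for a single convex constraint holds when $W$ is merely non-decreasing, if the changes of unit may also truncate (Theorem 2).
3. Consider a finite tree of processes, each strictly increasing in its intermediate inputs, whose last process has two or more suppliers with variable outputs. If final output is quasi-concave, one change of units makes every process but the last concave. Under a Slater condition, cost minimization can then be decentralized, with every process but the last maximizing profit (Theorems 3 and 4).
4. Let all members of a society have the utility function (1.2), or any other from a dense $G_\delta$ set of continuous, strictly increasing, quasi-concave utilities on a cube of two or more goods. Then leximin is the only anonymous, Paretian social ordering that is convex over allocations (Theorem 5).

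Thus in such a tree, whatever increasing returns quasi-concavity permits before the last process can be removed by re-measuring the intermediate goods.

Three examples show why the hypotheses are there. The function $\min\{g(x),y\}$ is quasi-concave, so strict monotonicity is needed in the first result. For large $M$, the sum of $g(x)$ and the concave function $-g(x)-M|x|^2$ is concave, so the parts must not share variables. Finally, taking $W=g$ shows that the last process need not be concave in any units.

Least concave representations are due to de Finetti [9] and Debreu [6]; see also Kannai [12]. They are constructed on the assumption that some concave representation exists. Here we show that separability supplies such a representation, and that the least concave one passes quasi-concavity on to an arbitrary aggregator. The properties of these representations that we need are proved in Part VI.

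## II. CONDITIONS FOR A SEPARABLE FUNCTION TO BE QUASI-CONCAVE

The variables range over non-empty convex sets $X_i$, $Y$ in real vector spaces. These sets need not be open or finite-dimensional, and $Y$ may be a single point. The words *continuous* and *closed* need only be understood relative to each polytope contained in the domain. For a segment we write $x_\theta=(1-\theta)x^0+\theta x^1$.

Let $u$ be continuous on $X$, so that $I=u(X)$ is an interval. Let $J\subset I$ be a non-degenerate interval.

- A non-decreasing function $\psi:J\to\mathbb R$ is *admissible* if $\psi\circ u$ is concave on every segment on which $u$ takes its values in $J$.
- A *scale* on $J$ is a continuous, strictly increasing real function.
- An admissible scale $\varphi$ on $J$ is *natural* if $\psi\circ\varphi^{-1}$ is concave whenever $\psi$ is an admissible scale on a subinterval of $J$.
- The function $u$ is *nowhere concavifiable* if no interval $J$ has an admissible scale.

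If $\varphi$ is natural on all of $I$, then $\varphi\circ u$ is the least concave representation of $u$. Our definition asks in addition that it be least concave on every band of levels separately.

**Theorem 1:** *Let $f$ be given by (1.1), where each $u_i$ is continuous and non-constant with range $I_i$. Let $W(t,y)$ be continuous on $I_1\times\dots\times I_m\times Y$ and strictly increasing in each $t_i$.*

*(a) Suppose that $m\ge2$, or that $m=1$ and $W(t,\cdot)$ is non-constant for every $t$. Then $f$ is quasi-concave if and only if each $u_i$ has a natural scale $\varphi_i$ on $I_i$ and*

$$H(z,y)=W\big(\varphi_1^{-1}(z_1),\dots,\varphi_m^{-1}(z_m),y\big)\tag{2.1}$$

*is quasi-concave.*

*(b) For any $m\ge1$, $f$ is concave if and only if each $u_i$ has a natural scale on $I_i$ and $H$ is concave.*

In either case $f=H(v_1(x_1),\dots,v_m(x_m),y)$, and every $v_i=\varphi_i\circ u_i$ is concave.

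The proof uses four lemmas. The first two are proved in Part VI.

**Lemma 1:** *Let $\psi$ be admissible on $J$. Then $\psi$ is continuous, except possibly at the least element of $J$. If $\psi(t)<\psi(b)$ for some $t<b$ in $J$, then $\psi$ is strictly increasing on $J\cap(-\infty,t]$.*

**Lemma 2:** *Suppose every point of $J$ has a neighborhood in $J$ carrying an admissible scale. Then $J$ has a natural scale $\varphi$, unique up to positive affine transformations. Moreover, $\psi\circ\varphi^{-1}$ is concave for every admissible $\psi$ on a subinterval, whether or not $\psi$ is a scale.*

For the other two, call a set $A\subset I\times Y$ *increasing* if its sections $A_t=\{y:(t,y)\in A\}$ satisfy $A_t\subset A_{t'}$ for $t\le t'$. Assume that

$$A\text{ is closed and increasing, and } C=\{(x,y):(u(x),y)\in A\}\text{ is convex.}\tag{2.2}$$

The idea is to measure $u$ by how far it allows the other variables to move along a fixed segment.

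**Lemma 3:** *Assume (2.2). Let $(t_0,y^0)\in A$, where $t_0<\sup I$, and let $y^1\in Y$. For $t\in I$ with $t\ge t_0$, put*

$$\psi(t)=\max\{\theta\in[0,1]:(t,y_\theta)\in A\}.\tag{2.3}$$

*Then $(t,y_\theta)\in A$ if and only if $\theta\le\psi(t)$. The function $\psi$ is admissible and continuous.*

*Proof:* The set $A_t$ is a section of $C$, so it is convex. It is also closed and contains $y^0$. This gives the first assertion. Since $A$ is increasing, $\psi$ is non-decreasing.

Let $u\ge t_0$ on the segment from $x$ to $x'$. Put $\alpha=\psi(u(x))$ and $\alpha'=\psi(u(x'))$. The points $(x,y_\alpha)$ and $(x',y_{\alpha'})$ lie in $C$, and so do their convex combinations. Hence

$$\psi\big(u((1-\mu)x+\mu x')\big)\ge(1-\mu)\alpha+\mu\alpha'\qquad(0\le\mu\le1),$$

and $\psi$ is admissible. As $A$ is closed, $\psi$ is upper semicontinuous, and therefore continuous at $t_0$. Lemma 1 gives continuity elsewhere. ∎

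**Lemma 4:** *Assume (2.2), and let $\varphi$ be natural on $J$. Then $\{(\varphi(t),y):(t,y)\in A,\ t\in J\}$ is convex.*

*Proof:* Take $(t_0,y^0)$ and $(t_1,y^1)$ in $A$, with $t_0\le t_1$ in $J$. If $t_0=t_1$, use the convexity of $A_{t_0}$. Otherwise define $\psi$ by (2.3), and put $z_\theta=(1-\theta)\varphi(t_0)+\theta\varphi(t_1)$. By Lemmas 2 and 3, $\psi(\varphi^{-1}(z_\theta))$ is concave in $\theta$. It is non-negative at $\theta=0$ and equals $1$ at $\theta=1$, so it is at least $\theta$. By Lemma 3, $(\varphi^{-1}(z_\theta),y_\theta)\in A$. ∎

*Proof of Theorem 1:* Sufficiency is the composition rule. For necessity, fix one part $u=u_i$ and include all the other variables in $y$.

(a) Under either hypothesis, $W(t,\cdot)$ is now non-constant for each $t$. Given $t\in I$, choose $y^0$, $y^1$ and $c$ so that

$$W(s,y^0)>c>W(s,y^1)\tag{2.4}$$

at $s=t$. By continuity, (2.4) holds on a neighborhood $[t_0,t_1]$ of $t$ in $I$. The set $A=\{W\ge c\}$ satisfies (2.2). Define $\psi$ by (2.3).

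Let $t_0\le s<s'\le t_1$. By (2.4), $\psi(s)<1$. Also $W(s',y_{\psi(s)})>W(s,y_{\psi(s)})\ge c$, so continuity gives $\psi(s')>\psi(s)$. Thus $\psi$ is an admissible scale on $[t_0,t_1]$. By Lemma 2, $u$ has a natural scale on $I$.

This holds for every $i$. Apply Lemma 4, with $u=u_1$, to each upper contour set. It shows that

$$W\big(\varphi_1^{-1}(z_1),u_2(x_2),\dots,u_m(x_m),y\big)$$

is quasi-concave in $(z_1,x_2,\dots,x_m,y)$. Now include $z_1$ in $y$ and do the same with $u_2$. After $m$ steps we find that $H$ is quasi-concave.

(b) If $f$ is concave, $W(\cdot,y)$ is itself an admissible scale on $I$ for any fixed $y$. So natural scales exist. Proceed as before, applying Lemma 4 to $\{(t,y,r):r\le W(t,y)\}$ with $(y,r)$ in the role of $y$. ∎

## III. CONDITIONS FOR A SINGLE CONSTRAINT TO BE CONVEX

Theorem 1 uses all the contour sets of $f$, and it excludes aggregators such as the minimum. Both restrictions can be removed if a change of units may discard the levels that are too low to be feasible, and merge those that are too high to matter.

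**Theorem 2:** *Let each $u_i$ be continuous with range $I_i$. Let $A\subset I_1\times\dots\times I_m\times Y$ be non-empty, closed, and increasing in each $t_i$. The set*

$$C=\{(x,y):(u_1(x_1),\dots,u_m(x_m),y)\in A\}$$

*is convex if and only if it can be written as*

$$C=\{(x,y):(v_1(x_1),\dots,v_m(x_m),y)\in K\},\tag{3.1}$$

*where $K\subset\mathbb R^m\times Y$ is convex and increasing in its first $m$ coordinates, each $\varphi_i:I_i\to[-\infty,\infty)$ is non-decreasing, and each $v_i=\varphi_i\circ u_i$ is concave.*

*If $C$ is convex and $u_i$ is nowhere concavifiable, then all the non-empty sections of $A$ obtained by fixing $t_i$ coincide.*

*Proof:* A set of the form (3.1) is convex by the composition rule. For the converse, first let $m=1$, and put

$$P=\{t\in I:A_t\neq\emptyset\},\qquad J=\{t\in P: A_t\ne A_{t'}\text{ for some }t'>t\}.$$

Then $P$ is a final subinterval of $I$, and $J$ is an initial subinterval of $P$. The set $u^{-1}(P)$ is a projection of $C$, so it is convex. Set $\varphi=-\infty$ outside $P$. If $J$ is empty, all non-empty sections coincide, and we set $\varphi=0$ on $P$.

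Suppose $J$ is not empty. It has no greatest element: if $y\in A_{t'}\setminus A_t$, then by closedness $y\notin A_s$ for $s$ slightly above $t$. In particular, $J$ is non-degenerate.

Given $t_0<t_1$ in $J$, choose $y^0\in A_{t_0}$, and $y^1\in A_{t'}\setminus A_{t_1}$ for some $t'>t_1$. The function (2.3) satisfies $\psi(t_1)<1=\psi(t')$. By Lemmas 1 and 3 it is an admissible scale on $[t_0,t_1]$. So $J$ must be empty if $u$ is nowhere concavifiable. This proves the last assertion of the theorem, for any $m$, since the other blocks can be included in $y$.

By Lemma 2, $J$ has a natural scale $\varphi$. If $J=P$, put $J^*=J$. Otherwise let $b=\sup J$ and $J^*=J\cup\{b\}$, so that $A_t=A_b$ for $t\ge b$. In this case we extend $\varphi$ as follows.

Take a segment in $u^{-1}(P)$ which starts at a level in $J$ and stops on first reaching the level $b$. Before its end point, $\varphi\circ u$ is finite and concave on it, hence bounded above. Thus $\varphi(b-)$ is finite. Set $\varphi(t)=\varphi(b-)$ for $t\ge b$.

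On any segment in $u^{-1}(P)$, the function $\varphi\circ u$ is now continuous. It is locally concave where $u<b$, and it takes its maximum value elsewhere. By the touching principle (6.1) it is concave. By continuity, $\varphi$ is natural on $J^*$.

In all cases the set

$$A'=\{(\varphi(t),y):(t,y)\in A\}$$

is convex. This is clear if $J$ is empty, and otherwise follows from Lemma 4 on $J^*$. Also $(t,y)\in A$ if and only if $(\varphi(t),y)\in A'$. The set $A'$ is closed and increasing in $Z\times Y$, where $Z=\varphi(P)$, since either $Z$ is a point or $\varphi:J^*\to Z$ is a homeomorphism.

For general $m$, apply this construction to the first block, including the others in $y$. The result is a set of the original kind with $m-1$ blocks and with $(z_1,y)$ in place of $y$. After $m$ steps we have a convex increasing subset of $Z_1\times\dots\times Z_m\times Y$. Adding the non-negative orthant of $\mathbb R^m$ to it gives $K$. ∎

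We record for later use that

$$\{(t,z)\in I\times Z:z\le\varphi(t)\}\ \text{ is closed in } I\times Z.\tag{3.2}$$

If $J$ is not empty, the inequality says that $t\ge(\varphi|_{J^*})^{-1}(z)$. If $J$ is empty, it says that $t\in P$, and $P$ is then closed in $I$ because $A$ is closed.

## IV. EXTENSIONS OF THE THEOREMS

### (1) Trees of Processes.

Let processes $k=0,1,\dots,n$ form a tree with root $0$. Process $k$ buys a vector $x_k\in X_k$, receives the outputs of a set $S(k)$ of suppliers, and produces the single output

$$t_k=G_k\big((t_j)_{j\in S(k)},x_k\big).$$

Every process other than $0$ supplies exactly one process. Let $u_k$ express $t_k$ as a function of the purchases made at $k$ and upstream of it, and let $I_k$ be its range. We assume that each $u_k$ is non-constant and that each $G_k$ is continuous on $\prod_{j\in S(k)}I_j\times X_k$. Final output is $f=u_0$.

**Theorem 3:** *(a) Let each $G_k$ be strictly increasing in its intermediate inputs, and let $G_0$ satisfy the hypothesis of Theorem 1(a). Then $f$ is quasi-concave if and only if every $u_k$ with $k\neq0$ has a natural scale $\varphi_k$ on $I_k$, and the functions*

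$$H_k(z_{S(k)},x_k)=\varphi_k\Big(G_k\big((\varphi_j^{-1}(z_j))_{j\in S(k)},x_k\big)\Big)\tag{4.1}$$

*are concave for $k\ne0$ and quasi-concave for $k=0$. Here $\varphi_0$ is the identity.*

*(b) Let each $G_k$ be merely non-decreasing in its intermediate inputs, and let the single set $\{f\ge c\}$ be non-empty and convex. Then there are convex sets $K_k$ such that $f(x)\ge c$ if and only if there are real numbers $z_1,\dots,z_n$ with*

$$(z_{S(0)},x_0)\in K_0,\qquad (z_{S(k)},x_k,z_k)\in K_k\quad(k\neq0).\tag{4.2}$$

*Proof:* (a) Apply Theorem 1(a) at the root. It shows that $H_0$ is quasi-concave and that $v_k=\varphi_k\circ u_k$ is concave for $k\in S(0)$.

Whenever $v_k$ is known to be concave and $k$ has suppliers, apply Theorem 1(b) to $v_k$, with aggregator $\varphi_k\circ G_k$. This gives natural scales for the suppliers of $k$ and shows that $H_k$ is concave. If $k$ has no suppliers, $H_k=v_k$. In this way we reach every process. The converse is repeated use of the composition rule.

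(b) Theorem 2 at the root gives $K_0$ and concave functions $v_k$ for $k\in S(0)$. Once $v_k$ is constructed, the constraint $z_k\le v_k$, with $z_k\in Z_k$, is convex. By (3.2), Theorem 2 applies to it, with $y=(x_k,z_k)$. It gives concave functions $v_j$ for $j\in S(k)$, and a convex set $K_k$ increasing in $z_{S(k)}$, such that the constraint reads $(v_{S(k)},x_k,z_k)\in K_k$. For a process without suppliers, $K_k$ is the constraint set itself.

If $f(x)\ge c$, the numbers $z_k=v_k(x)$ are finite and satisfy (4.2), by induction from the root. Conversely, (4.2) implies $z_k\le v_k(x)$ for all $k\ne 0$, by induction from the leaves. Hence $f(x)\ge c$. ∎

### (2) Prices for Intermediate Goods.

**Theorem 4:** *Under the hypotheses of Theorem 3(a), let $f$ be quasi-concave, and let $f>c$ somewhere. Let $f(x^*)\ge c$, and put $z_k^*=v_k(x^*)$. Then $x^*$ minimizes the cost $\sum_k p_kx_k$ subject to $f\ge c$ if and only if there are $\lambda_1,\dots,\lambda_n\ge0$ with the following two properties.*

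*(i) For each $k\ne0$, the point $(z^*_{S(k)},x_k^*)$ maximizes the profit*

$$\lambda_kH_k(z_{S(k)},x_k)-\sum_{j\in S(k)}\lambda_jz_j-p_kx_k$$

*over the domain of $H_k$.*

*(ii) The point $(z^*_{S(0)},x_0^*)$ minimizes $\sum_{j\in S(0)}\lambda_jz_j+p_0x_0$ subject to $H_0\ge c$.*

*Proof:* When $z_k=v_k(x)$ for all $k\ne0$, total cost equals the outlay in (ii) less the sum of the profits in (i). This proves sufficiency.

For necessity, let $Z_k=\varphi_k(I_k)$. Let $D$ be the convex set of $(x,z)$ with $x_k\in X_k$, $z_k\in Z_k$ and $H_0\ge c$. Consider the minimization of cost on $D$ subject to the concave constraints

$$H_k(z_{S(k)},x_k)-z_k\ge0\qquad(k\ne0).\tag{4.3}$$

These imply $z_k\le v_k(x)$, and so $f(x)\ge c$. Therefore $(x^*,z^*)$ solves this problem.

We next find a point of $D$ where (4.3) holds strictly. Take $\bar x$ with $f(\bar x)>c$. For each $k\ne 0$ there is a plan at which $v_k>\inf Z_k$. Mix a little of each of these plans into $\bar x$. We keep $f(\bar x)>c$, and by concavity we obtain $v_k(\bar x)>\inf Z_k$ for all $k\ne 0$. Now work outward from the root, choosing each $z_k\in Z_k$ slightly below $v_k(\bar x)$. By continuity this can be done with $H_0>c$ and with all of (4.3) strict.

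A convex program with finite value and a strictly feasible point has Lagrange multipliers [14, §8.3]. So for some $\lambda\ge0$, the point $(x^*,z^*)$ minimizes $\sum p_kx_k-\sum_{k\ne0}\lambda_k(H_k-z_k)$ on $D$. The set $D$ is a product over the groups of variables $(z_{S(k)},x_k)$, and the minimand is a sum over the same groups. The separate minimizations are (i) and (ii). ∎

### (3) Decreasing Arguments and Comparisons.

An argument in which $W$ decreases is handled by changing the sign of $u_i$.

Inequalities between independent quantities are covered as well. Let $u$ and $w$ be continuous, with the same non-degenerate range $I$. *If $\{(x,y):w(y)\le u(x)\}$ is convex, then a single scale $\varphi$ makes $\varphi\circ w$ convex and $\varphi\circ u$ concave.* Indeed, for $A=\{(t,y):w(y)\le t\}$, the proof of Theorem 2 gives $J^*=I$, and the convexity of $A'$ is that of $\varphi\circ w$.

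### (4) Continuity.

For sums on open finite-dimensional domains, Debreu and Koopmans [7] obtain continuity as a conclusion. This is not possible for general aggregators. For $x=(\xi_1,\xi_2)\in\mathbb R^2$ and $|y|<1$, let

$$f(x,y)=\begin{cases}4+\xi_1/(2-y),&\xi_1>0,\\ \arctan(\xi_2+y),&\xi_1=0,\\ -4+\xi_1/(2+y),&\xi_1<0.\end{cases}$$

Each upper contour set is the part of the domain in a closed half-space, or in an open half-space together with a convex part of its boundary. So $f$ is quasi-concave. It is a strictly increasing function of $y$ and of $u(x)=f(x,0)$. But $\{u\ge0\}$ is not closed, so no strictly increasing transform of $u$ is concave.

## V. ECONOMIC APPLICATIONS

### (1) Consumer Demand.

Let a consumer have a quasi-concave, weakly separable utility $W(u(x),y)$ on a non-negative orthant. Let $u$ and $W$ be continuous and strictly increasing in all their arguments. By Theorem 1, the sub-utility has a concave representation $v$. No additivity is needed for this.

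Varian's finite test of weak separability [17] is derived under the assumption that both functions are concave. We can now see that convexity of preferences is enough. Suppose that bundles $(x^s,y^s)$, with $x^s\neq0$, are chosen at strictly positive prices $(p^s,q^s)$. Each choice minimizes the cost of its utility level. Theorem 4 therefore gives $\lambda^s$ such that $x^s$ maximizes $\lambda^sv(x)-p^sx$. Since $x^s\ne0$, we have $\lambda^s>0$, and

$$v(x^r)\le v(x^s)+p^s(x^r-x^s)/\lambda^s\qquad\text{for all }r,s.\tag{5.1}$$

Normalize $v(0)=0$. By Theorem 4(ii), the bundle $(v(x^s),y^s)$ minimizes the cost of its level of $H$ at the prices $(\lambda^s,q^s)$. Any strictly better bundle costs strictly more, since it can be scaled down slightly. These aggregated observations therefore satisfy the generalized axiom of revealed preference. Together with (5.1), this is Varian's condition. A rejection by his test thus rules out every quasi-concave separable utility of the stated kind.

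The theorem applies also to stationary preferences over sequences of bundles from a convex set [13]. Suppose

$$U(c_0,c_1,\dots)=W\big(U(c_1,c_2,\dots),c_0\big).$$

Let $U$ and $W$ be continuous, and let $W(t,c)$ be strictly increasing in $t$ and non-constant in $c$ for each $t$. Here $U$ is its own sub-utility. If $U$ is quasi-concave, Theorem 1(a) makes $\varphi\circ U$ concave. Theorem 1(b) then makes its aggregator $\varphi(W(\varphi^{-1}(z),c))$ concave.

### (2) Production.

Arrow and Enthoven point out that the technology $K^\alpha L^\beta$, with $\alpha+\beta>1$, falls within their theory for cost minimization but not for profit maximization.

Suppose it is an intermediate process, with positive purchased inputs, in an enterprise satisfying the hypotheses of Theorem 4. Its natural scale is $\varphi(t)=t^{1/(\alpha+\beta)}$, since this makes the function concave and also linear along rays. If the process is paid $\lambda\varphi(t)$ for its output $t$, with $\lambda$ as in Theorem 4, its part of the least-cost plan maximizes its profit.

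The same holds for every intermediate process in the tree. The shape $\varphi_k$ of its payment schedule depends only on the technology at $k$ and upstream of it. Market prices, the output target and the rest of the enterprise affect only the number $\lambda_k$.

### (3) Welfare Economics.

A welfare function $W(u_1(x_1),\dots,u_m(x_m))$ which is quasi-concave in the allocation gives convex social indifference contours in the sense of Samuelson [16]. Theorem 1 lists all such functions that are continuous and strictly Paretian, for $m\ge2$ and continuous non-constant utilities. They exist exactly when every person's utility can be made concave. They are then the continuous, strictly increasing, quasi-concave functions of the least concave utilities.

It remains to see what happens at the other extreme. Let $Q=[0,1]^\ell$, with $\ell\ge2$, and write $e$ for a vector of ones. Let $\mathcal U$ be the set of continuous quasi-concave functions on $Q$ which are strictly increasing in each coordinate and normalized by $u(se)=s$. Give it the uniform metric. Let $\mathcal N$ be the set of its nowhere concavifiable members. Part VI proves the following.

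**Lemma 5:** *$\mathcal U$ is a Baire space, and $\mathcal N$ is a dense $G_\delta$ in it. For $\ell=2$, the normalized form of (1.2) belongs to $\mathcal N$.*

A *social ordering* is a complete transitive relation on the set $Q^m$ of allocations. It need not be continuous.

- It is *convex* if its upper contour sets are convex.
- It is *Paretian* if an allocation that is at least as good for everyone is weakly preferred, and strictly preferred if it is also better for someone.
- It is *anonymous* if permuting the bundles gives an indifferent allocation.

*Leximin* compares the lowest utilities, then the second lowest, and so on.

**Theorem 5:** *Let $m\ge2$.*

*(a) Let $u_1,\dots,u_m\in\mathcal U$, with all but at most one in $\mathcal N$. Let $W$ be continuous and non-decreasing on $[0,1]^m$. Then $W(u_1(x_1),\dots,u_m(x_m))$ is quasi-concave if and only if $W(t)=\min_iw_i(t_i)$ for some non-decreasing functions $w_i$.*

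*(b) If everyone has the same utility $u\in\mathcal N$, then leximin is the unique anonymous, Paretian, convex social ordering.*

*(c) For each $\varepsilon>0$ there is an open dense subset of $\mathcal U$, containing $\mathcal N$, with the following property. If the common utility $u$ lies in it, every anonymous, Paretian, convex social ordering satisfies*

$$\min_iu(x_i)>\min_iu(x_i')+\varepsilon\quad\Longrightarrow\quad x\succ x'.\tag{5.2}$$

The classical characterizations of leximin, by Hammond [11] and by d'Aspremont and Gevers [4], use equity axioms or invariance under transformations of utility. In (b) there is one fixed profile, and ordinary convexity takes the place of those axioms. The exact conclusion fails when $u$ is concavifiable, for then a sum of concave utilities is available. Part (c) shows that it holds approximately for all preferences near $\mathcal N$, whether concavifiable or not.

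*Proof:* (a) A minimum of quasi-concave functions is quasi-concave. Conversely, let $A=\{W\ge c\}$ be non-empty, and suppose $u_1,\dots,u_{m-1}\in\mathcal N$. By the last assertion of Theorem 2, for each $i<m$ membership in $A$ depends on $t_i$ only through a condition $t_i\in P_i$. Hence $A$ is a product of intervals $[a_i,1]$.

Put $w_i(t_i)=W(1,\dots,t_i,\dots,1)$. Then $W(t)\ge c$ if and only if $w_i(t_i)\ge c$ for all $i$. As $c$ is arbitrary, $W=\min_iw_i$.

(c) By Lemma 5, it is enough to show that (5.2) holds throughout a neighborhood of each $u\in\mathcal N$. Suppose it fails for utilities $u^n\to u$ and orderings $\succsim_n$. Being Paretian, these orderings may be regarded as orderings of utility vectors. There are vectors $t^n\succsim_n s^n$ with

$$c_n:=\min_is_i^n>\min_it_i^n+\varepsilon.$$

The set $A_n=\{r\in[0,1]^m:r\succsim_nc_ne\}$ is symmetric and increasing, and it contains $t^n$. Its preimage under $u^n$ is convex. Pass to a subsequence along which $c_n\to c$, $t^n\to t$, and the closures of the $A_n$ converge in the Hausdorff metric to a set $A$. Then $A$ is closed, symmetric and increasing, and it contains $t$.

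We claim that the preimage of $A$ under $u$ is convex. Let the allocation $x$ belong to it, and choose $r^n\in A_n$ converging to the utility vector of $x$. For $0<\delta<1$, put $x_i^\delta=(1-\delta)x_i+\delta e$. For large $n$,

$$u^n(x_i^\delta)\ge r_i^n\qquad\text{for all } i.$$

Indeed, either $x_i=e$ and the left side is $1$, or else $u(x_i^\delta)>u(x_i)$. So $x^\delta$ is in the preimage of $A_n$ for large $n$. The same is true for a second allocation $x'$ in the preimage of $A$, and hence for any convex combination of $x^\delta$ and $x'^\delta$. Letting $n\to\infty$ and then $\delta\to0$ proves the claim.

By Theorem 2 and symmetry, $A=[a,1]^m$. Since $t\in A$, we have $a\le c-\varepsilon$. For large $n$, the set $A_n$ therefore contains a vector that is strictly below $c_ne$ in every coordinate. This contradicts the Pareto property.

(b) For $u\in\mathcal N$, part (c) gives (5.2) for every $\varepsilon>0$, and so for $\varepsilon=0$. This holds for a society of any size; for one person it is the Pareto property.

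Take two utility vectors $s$ and $t$. By anonymity we may arrange both in increasing order. If they are equal, they are indifferent. Otherwise let them first differ at position $k$, with $s_k>t_k$. Fix the first $k-1$ people at bundles giving the common utilities. The induced ordering for the remaining people is anonymous, Paretian and convex, so $s\succ t$. The ordering is therefore leximin.

It remains to check that leximin is convex. If two bundles satisfy $u(x^0)<u(x^1)$, then $x^1\ne0$, and $u(\rho x^1)>u(x^0)$ for some $0<\rho<1$. For $0<\theta<1$, it follows that

$$u(x_\theta)>u\big((1-\theta)x^0+\theta\rho x^1\big)\ge u(x^0).$$

So a proper mixture of allocations with utility vectors $s$ and $s'$ has utilities $w_i\ge\min(s_i,s_i')$, with strict inequality on $E=\{i:s_i\ne s_i'\}$.

If $E$ is empty, then $w\ge s$. Otherwise lower $w_i$ to $s_i$ outside $E$. The three vectors now agree outside $E$. On $E$, the least entry of $w$ exceeds the least entry of at least one of $s$ and $s'$, so $w$ is better than that vector under leximin. In both cases the mixture is at least as good as one of the two allocations. ∎

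## VI. PROPERTIES OF LEAST CONCAVE SCALES

We use two elementary facts.

First, for $a<b$ in $I$ there is a *crossing segment*. This is a segment on which $\gamma(\theta)=u(x_\theta)$ satisfies $\gamma(0)=a$, $\gamma(1)=b$, and $a<\gamma<b$ in between. To obtain one, join a point of level $a$ to a point of level $b$. Stop at the first point of level $b$, and start at the last preceding point of level $a$.

Second, there is the *touching principle*:

(6.1) *A continuous function $h$ on a segment is concave if each interior point has a neighborhood on which some concave function lies above $h$ and agrees with it at that point.*

For otherwise $h$ minus one of its chords has a negative minimum between the ends of the chord. Consider the leftmost minimizer. There the touching function minus the chord has a local minimum, and it is strictly larger to the left. This is impossible for a concave function.

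*Proof of Lemma 1:* Take a crossing segment for $[a,b]\subset J$. The function $\psi\circ\gamma$ is concave, so it is continuous on $(0,1)$. It is also continuous at $1$, because it lies between its chord and $\psi(b)$. Hence $\psi((a,b])=\psi(\gamma((0,1]))$ is an interval. A monotonic function on an interval whose range is an interval is continuous. This proves the first assertion.

For the second, suppose $\psi(a)=\psi(a')$ with $a<a'\le t$. On a crossing segment for $[a,b]$, the concave function $\psi\circ\gamma$ is constant near $0$, and hence non-increasing. Then $\psi(b)\le\psi(a)\le\psi(t)$, a contradiction. ∎

*Proof of Lemma 2:* The infimum used below is the construction of [9] and [6]. The local replacement that follows it is the device of Perron's method in potential theory.

Suppose first that $J=[a,b]$ carries an admissible scale. Let $\Phi$ be the set of admissible scales on $J$ with value $0$ at $a$ and $1$ at $b$. Let $\varphi$ be their pointwise infimum. An infimum of non-negative concave functions is concave, so $\varphi$ is admissible.

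For any $\varphi_0\in\Phi$ we have $0\le\varphi\le\varphi_0$. Thus $\varphi$ is continuous at $a$, and $\varphi(t)<1=\varphi(b)$ for $t<b$. By Lemma 1, $\varphi$ is continuous and strictly increasing. So it is the least member of $\Phi$.

Let $\psi$ be an admissible scale on a subinterval, and suppose that $\psi\circ\varphi^{-1}$ is not concave. Then this function lies strictly below one of its chords between the ends of that chord, and the chord has positive slope. After a positive affine transformation of $\psi$, we therefore have points $a'<b'$ with

$$\psi(a')=\varphi(a'),\qquad\psi(b')=\varphi(b'),\qquad\psi<\varphi\ \text{ on }(a',b').$$

Let $\chi$ equal $\psi$ on $[a',b']$ and $\varphi$ elsewhere. It is a scale with $\chi(a)=0$, $\chi(b)=1$ and $\chi\le\varphi$.

Consider a segment on which $u$ takes its values in $J$. Near a point where $a'<u<b'$, the function $\chi\circ u$ equals $\psi\circ u$ and is concave. At any other point it is touched from above by the concave function $\varphi\circ u$. By (6.1), $\chi\in\Phi$. This contradicts the minimality of $\varphi$, so $\varphi$ is natural.

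A restriction of a natural scale is natural. Two natural scales on the same interval are increasing concave functions of each other, so they differ by a positive affine transformation. Natural scales on two intervals that overlap in more than a point can therefore be made to agree on the overlap. The resulting scale on the union is natural, because concavity on a segment is a local property.

For general $J$, compactness now gives a natural scale on every compact subinterval. Normalize these at two fixed points, and let the subintervals exhaust $J$. This gives a natural scale $\varphi$ on $J$.

Finally, let $\psi$ be any admissible function on a subinterval. Remove the least element of that subinterval, if it has one. By Lemma 1, $\psi+\delta\varphi$ is then an admissible scale for every $\delta>0$. Letting $\delta\to0$ shows that $\psi\circ\varphi^{-1}$ is concave there. Since $\psi$ is non-decreasing, restoring the left end point preserves concavity. ∎

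Preferences without concave representations are well known [8], [12]. Lemma 5 requires the failure to occur on every band of levels, so we give a proof.

*Proof of Lemma 5:* Suppose that (1.2) has an admissible scale $\varphi$ on an interval with interior point $t$. Then $h=\varphi\circ g$ is concave on an open disc about the diagonal point of level $t$. Concavity and strict increase in $\xi_2$ show that the right derivative $\varphi'_+(t)$ is finite and positive.

The function $h$ is constant on the segment $(1+t)\xi_1+\xi_2=3t$ within the disc. A supergradient at one point of this segment is orthogonal to it, and so is a supergradient at all its points. The right derivative of $h$ in $\xi_2$ must therefore be constant along the segment. But it equals $\varphi'_+(t)/(3-\xi_1)$. Hence $g$ is nowhere concavifiable.

Next, if strict monotonicity is relaxed to weak monotonicity in the definition of $\mathcal U$, we obtain a complete metric space. Within it, $\mathcal U$ is defined by the countably many open conditions

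$$\min\{u(x')-u(x):x'\ge x,\ |x'-x|\ge1/n\}>0.$$

So $\mathcal U$ is a Baire space.

For rational $0<a<b<1$ and integers $N\ge1$, let $F(a,b,N)$ be the set of $u\in\mathcal U$ having an admissible scale on $(a,b)$ whose difference quotients lie in $[1/N,N]$. Any admissible scale is concave, as one sees on the diagonal. It is also strictly increasing, so it satisfies such bounds on a smaller interval. Thus $\mathcal N$ is the complement of the union of the sets $F(a,b,N)$. We must show that each of them is closed and has empty interior.

Let $u^n\to u$ with $u^n\in F(a,b,N)$. After subtracting constants, a subsequence of the corresponding scales converges uniformly to a scale $\varphi$ with the same bounds. On a closed segment where $a<u<b$, we also have $a<u^n<b$ for large $n$. So $\varphi\circ u$ is concave there, and $F(a,b,N)$ is closed.

A concave function is locally Lipschitz on the interior of its domain. Hence every member of $F(a,b,N)$ is Lipschitz near each interior point of $Q$ whose level lies in $(a,b)$. We shall approximate an arbitrary $u\in\mathcal U$ by functions without this property.

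Fix $t\in(a,b)$. Raise the second coordinate of $te$, and then lower the first slightly. This gives a bundle $\hat x$ with $u(\hat x)>t$ and with first coordinate below $t$. Choose strictly positive prices $p$, with $pe=1$ and nearly all weight on the first good, so that $p\hat x<t$. The function

$$M(r)=\max\{u(x):x\in Q,\ px\le r\},\qquad0\le r\le1,$$

is continuous and strictly increasing, and $M(0)=0$. So $M(r_0)=t$ for some $0<r_0<t$.

Take $\delta>0$ so small that $t-\delta>\max(a,r_0)$. Put $L(r)=\max\{r,M(r)-2\delta\}$, so that $L(r_0)<t-\delta$. Define

$$\chi(r)=L(r)+\big(t-\delta-L(r_0)\big)+\sqrt{\max(r-r_0,0)},\qquad \tilde u(x)=\min\{u(x),\chi(px)\}.$$

The function $\tilde u$ is continuous, quasi-concave and strictly increasing. Since $\chi(r)\ge r$, it is normalized. Since $\chi\ge M-2\delta$, it is within $2\delta$ of $u$.

A maximizer in the definition of $M(r_0)$ costs exactly $r_0$. Moving it slightly toward $r_0e$ gives an interior point $x^\circ$ with $px^\circ=r_0$ and $u(x^\circ)>t-\delta=\chi(r_0)$. Near $x^\circ$ we have $\tilde u(x)=\chi(px)$, which is not Lipschitz. The level $\tilde u(x^\circ)=t-\delta$ lies in $(a,b)$. So $\tilde u\notin F(a,b,N)$, and the lemma is proved. ∎
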